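# A Tight Analysis of Approximate Balancedness in Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations gradient descent needs to train a depth-$N$ linear neural network under the two assumptions of Arora, Cohen, Golowich and Hu (2019): the initial weights are $\delta$-balanced, and they have deficiency margin $c$. For targets of unit spectral norm and $\delta\le N^{-3/2}$, reducing the loss by a factor $\epsilon$ with the best learning rate takes, in the worst case and up to absolute constants,

$$\frac{N}{\sqrt{1+N^2\delta}}\cdot\exp\Big(\frac{N^2\delta}{4\sqrt2}\Big)\cdot\frac{c^{2/N}+N\delta}{c^2}\cdot\log\frac1\epsilon$$

iterations. The known requirement $\delta=O(N^{-3})$ can therefore be relaxed to $\delta=O(N^{-2}\log N)$ with a running time polynomial in depth, and no further. Beyond this threshold we construct a single $3\times3$ instance, with constant margin and all layers close to identity, on which gradient flow converges quickly and every learning rate is slow or divergent. For scalar regression the threshold is different, and has order $N^{-1}$.

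## 1 Introduction

Trajectory-based analyses of deep linear networks rely on a conservation law: gradient flow does not change the *imbalance* $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ between adjacent layers (Arora et al., 2018; Du et al., 2018). Arora et al. (2019) turned this law into a guarantee for gradient descent at any depth $N$. They assume that every imbalance has norm at most $\delta$ at initialization, and that the initial distance to the target is smaller, by a *deficiency margin* $c$, than that of every rank-deficient matrix. For targets of constant norm, their theorem takes $\delta$ of order $c^2/N^3$ and gives convergence in $O(N^3c^{-6+4/N}\log\frac1\epsilon)$ iterations.

They also show that balancedness cannot be dropped altogether. Their example, however, is tailored to the learning rate, and its imbalance exceeds $10^6$. It leaves open what happens between this extreme and $N^{-3}$. One might expect little to happen. A margin keeps the trajectory away from saddle points, and imbalance can even speed up gradient flow (Min et al., 2023).

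We show that a very small imbalance can make gradient descent exponentially slow, and we identify how small. The reason is that imbalance acts as a second derivative with respect to depth. It changes the gain of a layer by about $N\delta$ across the network, and the logarithm of a product of layers by about $N^2\delta$. In a network with two or more outputs, the first half may amplify one direction while the second half amplifies another. The end-to-end matrix shows no trace of this, but the curvature of the loss grows by a factor $\exp(\Theta(N^2\delta))$.

Our results are as follows. *(i)* We find the worst-case iteration complexity as a joint function of $N$, $\delta$, $c$ and $\epsilon$. In the regime of Arora et al. (2019) it is $\Theta(Nc^{-2+2/N}\log\frac1\epsilon)$, roughly the cube root of their bound. For fixed $c$, it is polynomial in depth if and only if $\delta=O(N^{-2}\log N)$. *(ii)* We give one instance on which $\exp(\Omega(N^2\delta))/\mathrm{poly}(N)$ iterations are needed to reduce the loss by a constant factor, even if the learning rate is tuned to that instance. *(iii)* We show that networks with one output tolerate imbalance of order $1/N$, whatever their width, and that this order is optimal.

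Section 2 sets up the problem, and Section 3 presents the results. Section 4 relates them to earlier work, and Section 5 concludes. Longer calculations appear in Appendix A.

## 2 Gradient Descent for Deep Linear Neural Networks

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_\sigma$ for the Frobenius and spectral norms. For a $d\times d'$ matrix, $\sigma_{min}$ is the $\min\{d,d'\}$-th singular value. Standard basis vectors are denoted $e_a$, and $E_{ab}:=e_ae_b^\top$ is a *matrix unit*. Constants hidden in $O,\Omega,\Theta$ are absolute.

A network of depth $N\ge2$ is a tuple $\theta=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$. Let $W_{j:k}:=W_k\cdots W_j$, with empty products equal to identity. Up to an additive constant, the $\ell_2$ loss over whitened data is

$$L(\theta)=\tfrac12\|R\|_F^2,\qquad R:=W_{1:N}-\Phi,$$

where $\Phi$ is the target matrix. Its gradient with respect to $W_j$ is

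$$\nabla_j=W_{j+1:N}^\top\,R\,W_{1:j-1}^\top .$$

Gradient descent is the iteration $\theta(t+1)=\theta(t)-\eta\nabla L(\theta(t))$, and $\ell(t):=L(\theta(t))$. We set

$$D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad \Delta:=\sum_{j=1}^{N-1}\|D_j\|_F .$$

**Definition 1** (Arora et al., 2019). A network is *$\delta$-balanced* if $\|D_j\|_F\le\delta$ for all $j$. It has *deficiency margin* $c>0$ if $\|R\|_F\le\sigma_{min}(\Phi)-c$.

By Weyl's inequality, margin $c$ implies $\sigma_{min}(W_{1:N})\ge c$. The dynamics are unchanged if $(\Phi,c,W_j,\delta,\eta)$ are multiplied by $(s,s,s^{1/N},s^{2/N},s^{2/N-2})$, so we may normalize the target.

**Definition 2.** An *$(N,\delta,c)$-instance* is a target with $\|\Phi\|_\sigma=1$, together with a $\delta$-balanced initialization of depth $N$ and deficiency margin $c$. Its dimensions are arbitrary. The *iteration complexity* $T^*(N,\delta,c,\epsilon)$ is the least $T$ for which some learning rate achieves $\ell(T)\le\epsilon\,\ell(0)$ on all such instances.

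Two further objects will be useful. The *transposed network* $(W_N^\top,\dots,W_1^\top)$ has end-to-end matrix $W_{1:N}^\top$ and imbalances $-D_{N-1},\dots,-D_1$. Next, if $J$ is the differential of $\theta\mapsto W_{1:N}$, we let $P:=JJ^*$, that is,

$$P(E)=\sum_{j=1}^N W_{j+1:N}W_{j+1:N}^\top\,E\,W_{1:j-1}^\top W_{1:j-1}.$$

When all layers are (possibly rectangular) diagonal matrices, $E_{ab}$ is an eigenvector of $P$ with eigenvalue

$$\sum_{j=1}^N\|W_{j+1:N}^\top e_a\|^2\,\|W_{1:j-1}e_b\|^2 .\tag{1}$$

## 3 Complexity Analysis

Subsection 3.1 introduces the inequality behind our upper bounds and the construction behind our lower bounds. Subsection 3.2 uses them to determine $T^*$. Subsection 3.3 gives an instance that is hard for all learning rates at once, and Subsection 3.4 treats scalar regression. Throughout,

$$\Lambda:=\frac{N}{\sqrt{1+N^2\delta}}\exp\Big(\frac{N^2\delta}{4\sqrt2}\Big),\qquad \mu:=\frac{c^2}{c^{2/N}+N\delta},\qquad \omega:=1+N^3\delta^2 .$$

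### 3.1 Gains and Crossed Initialization

Given a unit input $x$, let $x_j:=W_{1:j}x$. The *gain* of layer $j$ is $q_j:=\|x_j\|^2/\|x_{j-1}\|^2$, or $0$ if $x_{j-1}=0$. Thus $\|x_m\|^2=q_1\cdots q_m$. Define

$$\delta_j^+:=\max\{0,\lambda_{max}(D_j)\},\qquad \delta_j^-:=\max\{0,-\lambda_{min}(D_j)\},$$

and note that $\delta_j^++\delta_j^-\le\sqrt2\,\|D_j\|_F$.

**Claim 1.** *The gains satisfy $q_{j+1}\ge q_j-\delta_j^-$. Consequently,*

$$\|W_1x\|^2\le\|W_{1:N}x\|^{2/N}+\Delta .\tag{2}$$

*Proof.* If $x_j=0$ then $q_j=0$, and the first inequality is trivial. Otherwise, $\|x_{j+1}\|^2=\|W_j^\top x_j\|^2+x_j^\top D_jx_j$, and Cauchy–Schwarz gives $\|W_j^\top x_j\|\,\|x_{j-1}\|\ge\|x_j\|^2$. Dividing by $\|x_j\|^2$ proves the first inequality. It follows that $q_1\le\min_jq_j+\Delta$, and the minimum is at most the geometric mean. ∎

Gains can therefore fall by at most $\delta$ per layer. In the next construction they fall steadily along one coordinate and rise steadily along the other.

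**Procedure 1** (Crossed initialization). Given $0\le\delta\le1/(4N)$:

1. Set $\tau:=\frac{\delta}{\sqrt2}\big(1-\frac{N\delta}2\big)$ and $g_m:=\exp\big(\tau m(N-m)/4\big)$ for $m=0,\dots,N$.
2. Set $\alpha_j:=g_{j-1}/g_j$ and $W_j:=\mathrm{diag}(\alpha_j,\alpha_j^{-1})$ for $j=1,\dots,N$.

We write $h_j:=g_{j-1}g_j\ge1$ and $S:=\sum_{j=1}^Nh_j^2$.

**Claim 2.** *The crossed initialization is $\delta$-balanced, and satisfies $W_{1:N}=I_2$, $|\log\alpha_j|\le N\delta/4$ and $P(E_{12})=S\cdot E_{12}$. Moreover,*

$$\max\big\{N,\ e^{N^2\delta/8},\ e^{-O(\omega)}\Lambda\big\}\le S\le8^N .$$

*Proof.* See Appendix A.1. ∎

### 3.2 Main Theorem

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $N\ge2$, $\delta\ge0$ and $c,\epsilon\in(0,\frac12]$. Write*

$$T^*(N,\delta,c,\epsilon)=Q\cdot\frac{c^{2/N}+N\delta}{c^2}\cdot\log\frac1\epsilon .$$

*(i) If $\delta\le1/(4N)$, then $e^{-C\omega}\Lambda\le Q\le e^{C\omega}\Lambda$.*

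*(ii) If $\delta\ge1/(4N)$, then $C^{-1}(1+N\delta)^{N/C}\le Q\le CN(1+N\delta)^{2N}$.*

#### 3.2.1 On the Bounds Obtained

For $\delta\le N^{-3/2}$ the theorem gives $Q=\Theta(\Lambda)$, which is the formula in the abstract. Indeed, $\omega\le2$ in this range, and case (ii) can occur only for $N\le16$. More generally, $\log(Q/N)=(1+o(1))N^2\delta/(4\sqrt2)$ whenever $N^{-2}\ll\delta\ll N^{-1}$. Since $T^*$ is non-decreasing in $\delta$, for fixed $c$ and $\epsilon$ it is polynomial in $N$ exactly when $N^2\delta/\log N$ stays bounded.

If $\delta\le\min\{N^{-2},c^{2/N}/N\}$, then

$$T^*=\Theta\big(Nc^{-2+2/N}\log\tfrac1\epsilon\big),$$

attained by a learning rate of order $1/N$. This range contains that of Arora et al. (2019), whose bound is $6144N^3(\|\Phi\|_F/c)^{6-4/N}\log\frac1\epsilon$.

The scale $N^{-2}$ has a natural meaning. Residual layers $W_j=I+\frac1NM(j/N)$, with $M(\cdot)$ a fixed Lipschitz function, discretize a linear differential equation and have imbalance of order at most $N^{-2}$. They generally violate the $N^{-3}$ condition, but are within the polynomial regime of Theorem 1. If the factor $\frac1N$ is enlarged to $N^{-1+a}$ for any $0<a<1$, crossed initializations with $\delta$ of order $N^{-2+a}$ become possible, and the complexity is exponential in $N^a$.

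Momentum and predetermined schedules do not move the threshold. Call a method *fixed-coefficient* if

$$\theta(t)=\theta(0)-\sum_{s<t}a_{t,s}\nabla L(\theta(s)),$$

where the real numbers $a_{t,s}$ may depend on $N,\delta,c$ but not otherwise on the instance.

**Claim 3.** *Let $\delta\le1/(4N)$ and $c\le\frac12$. If a fixed-coefficient method achieves $\ell(T)\le\ell(0)/4$ on all $(N,\delta,c)$-instances with $2\times2$ layers, then $T\ge\frac13\big(N^{-1/2}e^{N^2\delta/16}-1\big)$.*

*Proof.* See Appendix A.4. ∎

#### 3.2.2 Proof

The lower bounds come from linearizing around global minima. Call $\nu$ *realizable* if it is the eigenvalue of a matrix unit under $P$ at some $\delta$-balanced network $\theta^*$ whose end-to-end matrix $W^*$ satisfies $\|W^*\|_\sigma=W^*_{11}=1$ and $\sigma_{min}(W^*)>c$.

**Lemma 1.** *Suppose a fixed-coefficient method achieves $\ell(T)\le\epsilon\,\ell(0)$ on all $(N,\delta,c)$-instances. Define polynomials by $\pi_t(z):=1-z\sum_{s<t}a_{t,s}\pi_s(z)$. Then $\pi_T(\nu)^2\le\epsilon$ for every realizable $\nu$. In particular, if $\nu\ge2\nu'>0$ are realizable, then*

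$$T^*\ge\frac{\nu}{8\nu'}\log\frac1\epsilon .$$

*Only instances with the dimensions of the realizing networks are used.*

*Proof.* Let $P(E)=\nu E$ at $\theta^*$. For $r>0$ put $\beta:=\|W^*+rE\|_\sigma\in[1,1+r]$, and take

$$\Phi=(W^*+rE)/\beta,\qquad\theta(0)=\beta^{-1/N}\theta^* .$$

For small $r$ this is an $(N,\delta,c)$-instance, with $R(0)=-rE/\beta$. Let $r\to0$ with everything else fixed, and take $J$ and $P$ at $\theta^*$. By induction on $t\le T$, both $\theta(t)-\theta^*$ and $R(t)$ are of order $r$. Hence, up to errors of order $r^2$,

$$\nabla L(\theta(t))=J^*R(t),\qquad R(t)=R(0)+J(\theta(t)-\theta(0)),$$

and so $R(t)=\pi_t(P)R(0)$ up to such errors. Thus $\ell(T)/\ell(0)\to\pi_T(\nu)^2$.

For gradient descent, $\pi_T(z)=(1-\eta z)^T$. With $\chi:=\nu/\nu'\ge2$, every $\eta$ satisfies

$$\max\{|1-\eta\nu|,|1-\eta\nu'|\}\ge\frac{\chi-1}{\chi+1}\ge e^{-4/\chi}.$$

Therefore $\epsilon\ge e^{-8T/\chi}$. ∎

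For the upper bounds we must control curvature along the whole trajectory, allowing for the imbalance that discrete steps create. Fix $\Phi$ with $\|\Phi\|_\sigma=1$. Call a network *admissible* if

$$\|R\|_F\le1\qquad\text{and}\qquad\sum_j\max\{0,\|D_j\|_F-\delta\}\le\frac1{4N}.$$

Call $H\ge8N$ a *smoothness bound* if $\nabla^2L\preceq H\cdot I$ and $\|\nabla L\|^2\le2HL$ at all admissible networks.

**Lemma 2.** *The following are smoothness bounds:*

*(i) $e^{O(\omega)}\Lambda$, if $\delta\le1/(4N)$;*

*(ii) $14N(1+N\delta)^{2N}$, for every $\delta$;*

*(iii) $44N$, if $\delta\le1/(4N)$ and $d_N=1$.*

**Lemma 3.** *If $H$ is a smoothness bound for an $(N,\delta,c)$-instance and $\eta\le1/H$, then $\ell(t+1)\le(1-\eta\mu/2)\,\ell(t)$ for all $t$.*

These lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 1.* Lemma 3 gives $T^*\le\lceil\frac{2H}\mu\log\frac1\epsilon\rceil$, so the upper bounds follow from Lemma 2.

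For the lower bounds, define the *ramp with product $s>0$* to be the scalars

$$b_j:=\big(x+(N-j)\delta\big)^{1/2},\qquad j=1,\dots,N,$$

where $x>0$ is chosen so that $b_1\cdots b_N=s$. A ramp is $\delta$-balanced, and

$$b_1^2\ge\max\{s^{2/N},(N-1)\delta\},\qquad (b_1\cdots b_{N-1})^2\ge(N-1)!\,\delta^{N-1}\ge(N\delta)^{N-1}e^{-N}.\tag{3}$$

We use three factorizations of the $3\times4$ matrix $W^*=[\,\mathrm{diag}(1,1,2c)\mid0\,]$. Their layers are $3\times3$ and diagonal, with a zero column appended to $W_1$. Diagonal entries not specified below are positive and constant across layers. Eigenvalues are computed by (1).

- *(a)* Place the ramp with product $2c$ in coordinate 3. Only $j=1$ contributes to the eigenvalue of $E_{34}$, which is $\nu'=4c^2/b_1^2$. By (3), $\nu'\le(2c)^{2-2/N}\le1$. Also $b_1^2\ge(c^{2/N}+N\delta)/3$, so $\nu'\le12\mu$.
- *(b)* Place the crossed initialization with parameter $\min\{\delta,1/(4N)\}$ in coordinates 1 and 2. The eigenvalue of $E_{12}$ is $S\ge2$.
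- *(c)* Place the ramp with product $1$ in coordinate 1. By (3), the eigenvalue of $E_{11}$ is at least $(N\delta)^{N-1}e^{-N}$.

By Lemma 1 and (a), every realizable $\nu\ge2$ gives $Q\ge\nu/96$. Part (i) now follows from (b) and Claim 2. For part (ii), if $\frac14\le N\delta\le100$ then (b) gives $\nu\ge e^{N/32}$. If $N\delta\ge100$ then (c) gives $\nu\ge(N\delta/e^2)^{N/2}\ge(1+N\delta)^{N/4}$. ∎

### 3.3 One Instance for All Learning Rates

In Theorem 1 the learning rate is fixed before the instance, and the hard instances have small initial loss. This leaves open whether a rate tuned to the instance could do better. In particular, a large rate might throw the weights into a flatter region and converge there. The next theorem excludes this, at the cost of a smaller constant in the exponent. It also lets the rate vary over time.

**Theorem 2.** *Let $N\ge4$ and $0<\delta\le1/(4N)$. With $\alpha_j$ as in Procedure 1, set*

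$$W_j(0)=\begin{pmatrix}\alpha_j&0&0\\0&\alpha_j^{-1}&0\\0&0&1\end{pmatrix},\qquad \Phi=\begin{pmatrix}1&1/4&0\\0&1&0\\0&0&3/4\end{pmatrix}.$$

*This initialization is $\delta$-balanced, has deficiency margin $\frac13$, and has loss $\ell(0)=\frac1{16}$. Run gradient descent with arbitrary positive learning rates $\eta_0,\dots,\eta_{T-1}$, and let $\kappa:=\max_t\eta_t/\min_t\eta_t$. If $\ell(T)<\ell(0)/8$, then*

$$\kappa\,T\ge\frac{e^{N^2\delta/24}}{80N}.$$

For example, if $\delta=N^{-3/2}$ then all layers tend to identity as $N\to\infty$, and every constant learning rate requires $e^{\Omega(\sqrt N)}$ iterations. The same holds for warm-up or decay schedules whose $\kappa$ is polynomial in $N$ and $T$.

Gradient flow behaves quite differently on this instance. It preserves the margin and the bound $\Delta\le\frac14$, so Lemma 5 in the appendix gives $\|\nabla L\|^2\ge L/6$ throughout. Its loss at time $t$ is therefore at most $e^{-t/6}\ell(0)$, at every depth.

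*Proof.* Balancedness follows from Claim 2. The margin and the initial loss follow from $\sigma_{min}(\Phi)=\frac34$ and $\|R(0)\|_F=\frac{\sqrt2}4$. The upper $2\times2$ block and the third coordinate evolve independently. Put $\eta_*:=40S^{-1/3}$. We show that the third coordinate needs a large total step length, and that the upper block fails if all rates are at least $\eta_*$.

*Step 1: small rates are slow.* All layers share the same third diagonal entry $w$, and its update is

$$w\leftarrow w-\eta_t\big(w^N-\tfrac34\big)w^{N-1}.$$

If $w\in[1-\frac1{8N},1]$, then $w^N\ge\frac78$ and the decrement lies in $[0,\eta_t/4]$. So if $\sum_{t<T}\eta_t\le\frac1{2N}$, then $w$ stays in this interval and $\ell(T)\ge\frac1{128}=\ell(0)/8$. The hypothesis therefore forces

$$T\max_t\eta_t>\frac1{2N}.$$

If $\min_t\eta_t<\eta_*$, this gives $\kappa T>S^{1/3}/(80N)$, and the theorem follows from Claim 2. From now on we assume $\eta_t\ge\eta_*$ for all $t$, consider only the upper block, and show that $\ell(T)>\ell(0)$.

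*Step 2: the first two updates.* Let $G_m:=\mathrm{diag}(g_m,g_m^{-1})$, so that $W_j(0)=G_j^{-1}G_{j-1}$ and $G_0=G_N=I$. Let $y:=\eta_0/4\ge10S^{-1/3}$. Since $\nabla_j(0)=-\frac14h_jE_{12}$,

$$W_j(1)=\begin{pmatrix}\alpha_j&yh_j\\0&\alpha_j^{-1}\end{pmatrix}=G_j^{-1}\big(I+yh_j^2E_{12}\big)G_{j-1}.$$

The product telescopes to $I+ySE_{12}$. Hence $R(1)=\rho E_{12}$, where $\rho:=yS-\frac14\ge yS/2\ge5$. In particular, $\ell(1)>\ell(0)$.

Write $S_{<j}:=\sum_{i<j}h_i^2$ and $S_{>j}:=\sum_{i>j}h_i^2$. The first row of $W_{j+1:N}(1)$ is $(g_j,\ yS_{>j}/g_j)$. The second column of $W_{1:j-1}(1)$ is $(yS_{<j}/g_{j-1},\ g_{j-1})^\top$. Therefore

$$W_j(2)=\begin{pmatrix}\alpha_j&yh_j\\0&\alpha_j^{-1}\end{pmatrix}-\eta_1\rho\begin{pmatrix}yS_{<j}/\alpha_j&h_j\\y^2S_{<j}S_{>j}/h_j&yS_{>j}\,\alpha_j\end{pmatrix}.\tag{4}$$

We have $\eta_1\rho\ge20yS^{2/3}\ge\max\{20y,\,200S^{1/3}\}$. This implies $\eta_1\rho y\ge2000$ and $\eta_1\rho y^2\ge20000S^{-1/3}$.

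Consider $1<j<N$. Then $S_{<j},S_{>j}\ge1$. Since $|\log\alpha_i|\le\frac1{16}$ for all $i$, we also have $h_j^2\le2h_{j-1}^2$, and so

$$S\le3S_{<j}+S_{>j}\le4S_{<j}S_{>j}.$$

Together with $1\le h_j\le\sqrt S$, these estimates show that all four entries of (4) are at most $-100$.

For $j=1$, the same bound holds for the second column, and the first column is $(\alpha_1,0)^\top$. For $j=N$, it holds for the first row, and the second row is $(0,\alpha_N^{-1})$.

*Step 3: the weights never recover.* Consider three sign changes: negating all layers, negating a column of $W_1$, and negating a row of $W_N$. Each commutes with gradient descent, provided the signs of the target's entries are changed accordingly. None changes the loss.

Call a network *trapped* if all its entries are non-negative, all entries of $W_2,\dots,W_{N-1}$ are at least $100$, and the diagonal entries of $W_1$ and $W_N$ are at least $\frac12$. By Step 2, $\theta(2)$ becomes trapped once we negate all layers, the first column of $W_1$, and the second row of $W_N$.

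In a trapped network, all entries of $W_{1:N}$ are at least $25$. The entries of the target lie in $[-1,1]$, so the loss exceeds $\ell(0)$, and $R\ge\frac12W_{1:N}$ entrywise. Fix $j$, and let $B:=W_{j+1:N}$ and $A:=W_{1:j-1}$. By non-negativity,

$$(\nabla_j)_{ab}\ge B_{aa}R_{ab}A_{bb}\ge\tfrac12(B_{aa}A_{bb})^2(W_j)_{ab},\qquad B_{aa}A_{bb}\ge\tfrac14\cdot100^{N-3}.$$

Since $S\le8^N$, we have $\eta_t\ge40\cdot2^{-N}$, and so $\eta_t(B_{aa}A_{bb})^2\ge4$ for $N\ge4$. Hence $W_j-\eta_t\nabla_j\le-W_j$ entrywise. After negating all layers, the next iterate is trapped again. By induction, $\ell(t)>\ell(0)$ for all $2\le t\le T$. ∎

The exact block structure is not essential. For constant rates $\eta\le1$, continuity and compactness extend the conclusion, with $\ell(0)/9$ in place of $\ell(0)/8$, to an open set of initializations and targets.

### 3.4 Scalar Regression

The crossed initialization needs two directions that pass through the entire network. With one output there is only one such direction, and the threshold moves by a factor of about $N$. Let $T_1^*$ denote the iteration complexity over instances with $d_N=1$ and $c=\frac12$.

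**Theorem 3.** *Let $N\ge2$ and $0<\epsilon\le\frac12$.*

*(i) If $\delta\le1/(4N)$, then $T_1^*=\Theta(N\log\frac1\epsilon)$.*

*(ii) If $\delta\ge3/N$, then $T_1^*\ge\frac1{24}(3/e)^N\log\frac1\epsilon$.*

*Proof.* In case (i) we have $\mu\ge\frac15$, so Lemmas 2(iii) and 3 give the upper bound.

For both lower bounds, take hidden widths $1$ and the ramp with product $1$, with $W_1=(b_1,0)$. The eigenvalue of $E_{12}$ is $b_1^{-2}\le1$. The eigenvalue of $E_{11}$ is $\sum_jb_j^{-2}$. It is at least $N$ by the AM–GM inequality, and at least $(N\delta)^{N-1}e^{-N}$ by (3). Lemma 1 completes the proof. ∎

## 4 Related Work

The closest work is Arora et al. (2019), which generalized a guarantee of Bartlett et al. (2018) for identity initialization. We use its definitions, and Step 3 of Theorem 2 is a matrix version of the alternating-sign argument behind its Claim 4. Bounding the drift of the imbalance by the accumulated decrease in loss, as we do in Lemma 3, is a technique used there and by Du et al. (2018) and Nguegnang et al. (2021). The last of these proves convergence to a critical point without a margin. For weights of unit scale, its step size involves the factor $(1+(N+1)^2\delta)^{N-1}$, so it too is polynomial only for $\delta$ up to about $N^{-3}$. Du and Hu (2019) and Elkabetz and Cohen (2021) give guarantees under other hypotheses, namely large width, and one output with balanced initialization, respectively.

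Lower bounds exponential in depth were proved by Shamir (2018) for width one, and by Hu et al. (2020) for narrow networks with Gaussian initialization. Both rest on vanishing gradients. By Lemma 5, that mechanism is unavailable when the margin is constant and $\Delta$ is bounded. To our knowledge, Theorem 2 is the first superpolynomial lower bound with a constant margin and vanishing imbalance.

Min et al. (2023) and Al Mamun et al. (2026) study how imbalance affects the rate of gradient flow, which is governed by the smallest eigenvalue of $P$. The latter prove tightness through a small-residual limit like that in Lemma 1. The obstruction studied here comes mainly from the largest eigenvalue, which constrains only discrete steps.

It is well known that unbalanced minima can be sharp, and hence unstable for a given learning rate (Nar and Sastry, 2018). Mulayoff and Michaeli (2020), Kamber and Parhi (2025) and Fang et al. (2026) study the sharpness of minima in detail. Fang et al. observe that gains are monotone at exactly balanced minima, which is the case $\delta=0$ of Claim 1. They also bound squared layer norms at nearly balanced minima by $\|\Phi\|_\sigma^{2/N}+2(N-1)\delta$. This is essentially the estimate behind Lemma 2(ii), and it implies sharpness at most $Ne^{O(N^2\delta)}$ at such minima. What we add is the matching construction, the exact exponent, the resulting iteration complexity, the bound for all learning rates, and the separate threshold for one output.

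## 5 Conclusion

We have determined the cost of imbalance for gradient descent under a deficiency margin. Up to $\delta$ of order $N^{-2}$, a learning rate of order $1/N$ works regardless of the margin and the dimensions. Beyond that scale the cost grows like $\exp(N^2\delta/(4\sqrt2))$, unless the network has one output, in which case imbalance of order $N^{-1}$ is tolerated.

Two questions remain open. The first is whether the constant $1/24$ in Theorem 2 can be raised to $1/(4\sqrt2)$. The second concerns methods that adapt to the instance and vary their learning rate over an exponential range, as line search may. Neither Claim 3 nor Theorem 2 rules out fast convergence for them.

# Appendix

## A Deferred Proofs

We will use the following estimate, valid for $0\le a\le1$ and $z\in\{\frac N2,\frac{N+1}2\}$:

$$\sum_{j=1}^Ne^{-a(j-z)^2}=\Theta\Big(\frac N{\sqrt{1+N^2a}}\Big).\tag{5}$$

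Indeed, the sum is at most $\min\{N,1+\sqrt{\pi/a}\}$, and $\Omega(\min\{N,a^{-1/2}\})$ of its terms are at least $1/e$.

### A.1 Proof of Claim 2

The product telescopes to $I_2$, and (1) gives $P(E_{12})=S\cdot E_{12}$. With $u_j:=j-\frac{N+1}2$, direct calculation yields

$$\alpha_j^2=e^{\tau u_j},\qquad h_j^2=\exp\Big(\tau\Big(\frac{N^2-1}4-u_j^2\Big)\Big).$$

The first formula gives the bound on $\log\alpha_j$. By the mean value theorem, it also gives

$$\|D_j\|_F\le\sqrt2\,\tau e^{\tau N/2}\le\delta\big(1-\tfrac{N\delta}2\big)e^{N\delta/2}\le\delta .$$

Since $\tau N^2/4=N^2\delta/(4\sqrt2)-O(N^3\delta^2)$, the second formula and (5) give $S\ge e^{-O(\omega)}\Lambda$. Bounding each term gives $N\le S\le Ne^{N/16}\le8^N$.

Finally, $\tau\ge0.6\,\delta$, so for $N\ge4$ the largest term is at least $e^{\tau(N^2-2)/4}\ge e^{N^2\delta/8}$. For $N<4$ we have $S\ge2\ge e^{N^2\delta/8}$. ∎

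### A.2 Proof of Lemma 2

#### A.2.1 Partial products

Let $\log^+:=\max\{0,\log\}$, and define

$$K(m,l):=\frac{\min\{m,l\}\,(N-\max\{m,l\})}{N}.$$

This is the Green's function of the second difference on $\{0,\dots,N\}$. It satisfies

$$0\le K\le\frac N4,\qquad|K(m,l)-K(m-1,l)|\le1,\qquad\sum_{l=1}^{N-1}K(m,l)=\frac{m(N-m)}2 .\tag{6}$$

**Lemma 4.** *If $\Delta\le\frac12$, then for $0\le m\le N$,*

$$\log\|W_{1:m}\|_\sigma^2\le\frac mN\log^+\|W_{1:N}\|_\sigma^2+(1+2\Delta)\sum_lK(m,l)\,\delta_l^-,\tag{7}$$

$$\log\|W_{m+1:N}\|_\sigma^2\le\frac{N-m}N\log^+\|W_{1:N}\|_\sigma^2+(1+2\Delta)\sum_lK(m,l)\,\delta_l^+.\tag{8}$$

*Proof.* Inequality (8) is (7) for the transposed network. For (7) we may assume $0<m<N$ and $\|W_{1:m}\|_\sigma>1$.

Let $x$ be a top right singular vector of $W_{1:m}$. Its gains $q_1,\dots,q_m$ are positive, and one of them exceeds $1$. By Claim 1, $q_k\ge1-\Delta$ for all $k>m$. Thus, for $i\le m<k$,

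$$\log\frac{q_i}{q_k}\le\frac{q_i-q_k}{q_k}\le(1+2\Delta)\sum_{l=i}^{k-1}\delta_l^- .$$

Insert this into the identity

$$\sum_{i\le m}\log q_i=\frac mN\sum_{i\le N}\log q_i+\frac1N\sum_{i\le m<k}\log\frac{q_i}{q_k}.$$

The left side is $\log\|W_{1:m}\|_\sigma^2$, and the first sum on the right is $\log\|W_{1:N}x\|^2$. Each $\delta_l^-$ occurs for exactly $NK(m,l)$ pairs $(i,k)$. This proves (7). ∎

#### A.2.2 Smoothness bounds

Define

$$\Gamma_1:=\sum_j\|W_{j+1:N}\|_\sigma^2\|W_{1:j-1}\|_\sigma^2,\qquad \Gamma_2:=\max_{j<k}\|W_{k+1:N}\|_\sigma\|W_{j+1:k-1}\|_\sigma\|W_{1:j-1}\|_\sigma .$$

The gradient formula gives $\|\nabla L\|^2\le2\Gamma_1L$. The second derivative of $L$ in a direction $V=(V_1,\dots,V_N)$ equals

$$\Big\|\sum_jW_{j+1:N}V_jW_{1:j-1}\Big\|_F^2+2\sum_{j<k}\big\langle R,\ W_{k+1:N}V_kW_{j+1:k-1}V_jW_{1:j-1}\big\rangle .$$

When $\|R\|_F\le1$, Cauchy–Schwarz bounds this by $(\Gamma_1+N\Gamma_2)\sum_j\|V_j\|_F^2$. It therefore suffices to bound $\Gamma_1+N\Gamma_2$ at admissible networks.

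Such networks satisfy $\|W_{1:N}\|_\sigma\le2$ and $\Delta\le(N-1)\delta+\frac1{4N}$. In particular, $\Delta\le\frac14$ in cases (i) and (iii). We also use that the squared spectral norms of any two layers differ by at most $\Delta$, which is immediate from the definition of $D_j$.

*Case (i).* Admissibility, (6) and the estimate $\Delta N^2\delta=O(\omega)$ give

$$(1+2\Delta)\sum_lK(m,l)\|D_l\|_F\le\tfrac12\delta\,m(N-m)+O(\omega).\tag{9}$$

The same holds for any $n$ consecutive layers, viewed as a network of depth $n$, with $m(n-m)$ in place of $m(N-m)$.

Add (7) for $m=j-1$ to (8) for $m=j$. By (6), replacing $K(j-1,l)$ with $K(j,l)$ costs $O(1)$. Using $\delta_l^++\delta_l^-\le\sqrt2\|D_l\|_F$ and (9), we obtain

$$\log\big(\|W_{j+1:N}\|_\sigma^2\|W_{1:j-1}\|_\sigma^2\big)\le\frac{\delta\,j(N-j)}{\sqrt2}+O(\omega).$$

By (5), it follows that $\Gamma_1\le e^{O(\omega)}\Lambda$.

Next consider a product $W_{a+1:b}$ of $m=b-a\ge1$ layers. Apply (7) to the network $(W_{a+1},\dots,W_N)$, and bound its end-to-end matrix by (8). With (9), this gives

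$$\log\|W_{a+1:b}\|_\sigma^2\le\frac m{N-a}\cdot\frac{\delta a(N-a)}2+\frac{\delta m(N-b)}2+O(\omega)=\frac{\delta m(N-m)}2+O(\omega).$$

Three lengths with $m_1+m_2+m_3\le N$ satisfy $\sum_im_i(N-m_i)\le\frac23N^2$. Hence $\Gamma_2\le e^{N^2\delta/6+O(\omega)}$. Since $\frac16<\frac1{4\sqrt2}$, we conclude that $N\Gamma_2\le e^{O(\omega)}\Lambda$.

*Case (ii).* By (2), $\|W_1\|_\sigma^2\le2^{2/N}+\Delta$. Every layer therefore satisfies

$$\|W_j\|_\sigma^2\le2^{2/N}+2\Delta\le2^{2/N}\big(1+\tfrac1{2N}\big)(1+N\delta)^2 .$$

A product of at most $N$ such factors is at most $7(1+N\delta)^{2N}$. This bounds both $\Gamma_1/N$ and $\Gamma_2$.

*Case (iii).* If $\|W_N\|_\sigma^2\le\frac34$, then all layers have norm at most $1$ and we are done.

Otherwise, let $p_N,\dots,p_1$ be the gains of the transposed network on the input $1$, so that $\|W_{j:N}\|_\sigma^2=p_j\cdots p_N$. By Claim 1, $p_j\ge p_N-\Delta\ge\frac12$. Let $\zeta_j$ be the unit vector in the direction of $W_{j+1:N}^\top$, and let $\Pi_j:=I-\zeta_j\zeta_j^\top$. Then $\Pi_N=0$ and $W_j^\top\zeta_j=\sqrt{p_j}\,\zeta_{j-1}$. It follows that $W_{j+1}\Pi_j=\Pi_{j+1}W_{j+1}\Pi_j$, and so

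$$\|\Pi_jW_j\|_\sigma^2\le\|W_{j+1}\Pi_j\|_\sigma^2+\|D_j\|_F\le\|\Pi_{j+1}W_{j+1}\|_\sigma^2+\|D_j\|_F .$$

Hence $\|\Pi_jW_j\|_\sigma^2\le\Delta\le\frac14$ for all $j$. Splitting the output of $W_{a:b}$ along $\zeta_b$ and its orthogonal complement gives

$$\|W_{a:b}\|_\sigma^2\le p_a\cdots p_b+\tfrac14\|W_{a:b-1}\|_\sigma^2 .$$

Since $p_b\ge\frac12$, induction on $b$ yields $\|W_{a:b}\|_\sigma^2\le2p_a\cdots p_b$. As $p_1\cdots p_N\le4$, we get $\Gamma_1\le32N$ and $\Gamma_2\le\sqrt{128}\le12$. ∎

### A.3 Proof of Lemma 3

We begin with a lower bound on the gradient that holds for arbitrary imbalance.

**Lemma 5.** *If $\sigma_{min}(W_{1:N})\ge\sigma>0$, then*

$$\|\nabla L\|^2\ge\frac{2\sigma^2}{\sigma^{2/N}+\Delta}\,L .$$

*Proof.* By transposition we may assume $d_N\le d_0$. Given a unit vector $v\in\mathbb R^{d_N}$, choose $z$ with $W_{1:N}z=v$ and $\|z\|\le1/\sigma$. Applying (2) to $z/\|z\|$ gives

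$$\|W_1z\|^2\le\|z\|^{2-2/N}+\Delta\|z\|^2\le\frac{\sigma^{2/N}+\Delta}{\sigma^2}.$$

Since $\langle W_{2:N}^\top v,W_1z\rangle=1$, we obtain $\|W_{2:N}^\top v\|^2\ge\sigma^2/(\sigma^{2/N}+\Delta)$. Apply this bound to each column of $R$ in $\nabla_1=W_{2:N}^\top R$. ∎

*Proof of Lemma 3.* We first prove by induction that

$$\ell(t+1)\le\ell(t)-\frac\eta2\|\nabla L(\theta(t))\|^2 .\tag{10}$$

Assume (10) for all earlier steps, and note that $\ell(t)\le\ell(0)<\frac12$. For $u\in[0,\eta]$, let $\theta_u:=\theta(t)-u\nabla L(\theta(t))$. The identity $W_{j+1}^\top\nabla_{j+1}=\nabla_jW_j^\top$ cancels the terms of $D_j(\theta_u)$ that are linear in $u$, leaving

$$D_j(\theta_u)=D_j(\theta(t))+u^2\big(\nabla_{j+1}^\top\nabla_{j+1}-\nabla_j\nabla_j^\top\big).$$

The same formula applies to the earlier steps. Summing over layers and steps, and using (10), we get

$$\sum_j\|D_j(\theta_u)-D_j(\theta(0))\|_F\le4\eta\big(\ell(0)-\ell(t)\big)+2u^2\|\nabla L(\theta(t))\|^2 .\tag{11}$$

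At $u=0$ the right side is at most $2\eta\le\frac1{4N}$. So $\theta(t)$ is admissible, and $\|\nabla L(\theta(t))\|^2\le2H\ell(t)$. For every $u\le\eta$, the right side of (11) is then at most $4\eta\ell(0)\le\frac1{4N}$. Thus $\theta_u$ is admissible whenever $L(\theta_u)\le\frac12$.

Let $u^*\le\eta$ be maximal such that $L(\theta_u)\le\frac12$ on $[0,u^*]$. Taylor's theorem gives

$$L(\theta_{u^*})\le\ell(t)-\frac{u^*}2\|\nabla L(\theta(t))\|^2<\frac12 .$$

By continuity $u^*=\eta$, which proves (10).

Now let $c_t:=\sigma_{min}(\Phi)-\|R(t)\|_F$. By (10), $c\le c_t\le1$, and $\sigma_{min}(W_{1:N}(t))\ge c_t$. Moreover,

$$\ell(0)-\ell(t)\le\|R(0)\|_F-\|R(t)\|_F\le c_t .$$

So (11) shows that at iteration $t$ we have $\Delta\le N\delta+4\eta c_t\le N\delta+c_t^{2/N}$. Lemma 5 now yields

$$\|\nabla L(\theta(t))\|^2\ge\frac{2c_t^2}{2c_t^{2/N}+N\delta}\,\ell(t)\ge\mu\,\ell(t),$$

where we used that $s\mapsto s^2/(s^{2/N}+N\delta)$ is increasing. Substituting into (10) completes the proof. ∎

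### A.4 Proof of Claim 3

As the parameter of Procedure 1 ranges over $[0,\delta]$, the eigenvalue of $E_{12}$ varies continuously from $N$ to $S$. All these values are realized by networks with $2\times2$ layers. By Lemma 1, $|\pi_T|\le\frac12$ on $[N,S]$.

Let $\chi:=S/N\ge e^{N^2\delta/8}/N$. The claim is trivial if $\chi=1$, so assume $\chi>1$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $T$ that equals $1$ at the origin has maximum modulus on $[N,S]$ at least

$$\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^T\ge\exp\Big(-\frac{2T}{\sqrt\chi-1}\Big).$$

Applying this to $\pi_T$ gives $T\ge\frac{\log2}2(\sqrt\chi-1)\ge\frac13(\sqrt\chi-1)$. ∎
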